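# Exact Convergence Rates of Thresholded Iterates for Low Rank and Structured Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FNSL algorithm of Basu, Li and Michailidis fits low-rank and sparse vector autoregressions, and a running average of its iterates has objective error $O(k^{-2})$. However, it is the unaveraged, thresholded iterates that are sparse or of low rank. We ask how much acceleration they inherit, and whether the algorithm's relaxed line search is harmless for them. Under a condition on the line search weights, and for every design and convex penalty, the best of the first $k$ thresholded iterates has error $O(k^{-3/2})$ and the last has error $O(k^{-1/2})$. Lasso problems show that both exponents are exact. Removing the relaxation does not repair the last iterate. Testing with the second Barzilai–Borwein quotient does, and gives the exact rate $k^{-3/2}$ with adaptive steps.

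## 1 Introduction

Networks of lead–lag relations among many time series are used to study financial contagion, gene regulation and brain connectivity. A standard way to obtain one is to fit the vector autoregressive (VAR) model
$$X^t=B'X^{t-1}+\epsilon^t,\qquad t=1,\dots,T,\tag{1}$$
by penalized least squares. Basu, Li and Michailidis [1] let $B$ be low-rank plus (group) sparse. They compute their estimator by *fast network structure learning* (FNSL), which combines the accelerated scheme of [2, 3] with Barzilai–Borwein (BB) steps [4] and a relaxed line search inspired by [5].

FNSL produces thresholded iterates $B_k$ and their weighted average $B_k^{ag}$. The $O(k^{-2})$ guarantee of [1] concerns the average. Averaging destroys sparsity and low rank (see also [6]): an edge that appears once typically stays forever. The authors of [1] mention that $B_k$ sometimes performs well, and leave its rate open. We ask two sharper questions. *Is $B_k$ accelerated at all? Does a line search that costs the average nothing also cost $B_k$ nothing?*

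Recent work on this scheme concerns its other sequences. Wu et al. [7] prove the rate $O(k^{-2})$ at the gradient evaluation points of the projected version. Condat et al. [8] prove convergence of the averaged iterates. They obtain a linear rate for the unaveraged ones when the penalty is strongly convex and the momentum is capped, and they point out the lack of a guarantee in the general convex case. For a related semi-implicit method, [9] gives $O(1/k)$ for the best and averaged iterates. We know of no published result for $B_k$ in the general convex case that beats the $O(1/k)$ rate of the unaccelerated proximal gradient method [10].

Our answers are summarized below. The first two rows assume condition (M) of Section 2 and refer to the worst case over the parameters it allows.

| Thresholded iterate | Line search | Exact worst-case order |
|---|---|---|
| best of the first $k$ | that of [1] | $k^{-3/2}$ |
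| last | that of [1] | $k^{-1/2}$ |
| last | second BB quotient | $k^{-3/2}$ |

The main step is to test the optimality conditions against a smoothed copy of the whole trajectory, with bandwidth of order $\sqrt k$. This is a time-varying multiplier in the tradition of Zames and Falb [11, 12], and the smoother has the form of Rauch, Tung and Striebel [13]. The lower bounds use the Bessel description of acceleration due to Su, Boyd and Candès [14] and the idea of convex interpolation [15].

***Notation:*** $\|\cdot\|$ is the Euclidean (Frobenius) norm and $\|\cdot\|_2$ the operator norm. For $H\succeq0$ we put $\langle u,v\rangle_H=\langle Hu,v\rangle$ and $\|u\|_H^2=\langle u,u\rangle_H$. For a sequence, $\Delta u_i=u_i-u_{i-1}$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants whose dependence is stated in each appendix.

## 2 Model Formulation and Estimation Procedure

Let $\mathcal Y$ and $\mathcal X$ have rows $(X^t)'$ and $(X^{t-1})'$. We consider
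$$l(B)=\tfrac12\|\mathcal Y-\mathcal AB\|^2+P(B),\qquad H=\mathcal A^*\mathcal A,\tag{2}$$
where $B$ lies in a Euclidean space, $\mathcal A$ is linear, and $P$ is closed, proper and convex. We fix a minimizer $\hat B$.

For a single lasso, group lasso or nuclear norm penalty, $\mathcal AB=\mathcal XB$. For the low-rank plus sparse estimator, $B$ is the pair $(L,S)$ with squared norm $\|L\|^2+\|S\|^2$, and $\mathcal A(L,S)=\mathcal X(L+S)$. Then $P$ contains both penalties and the constraint on $L$.

### 2.1 The FNSL algorithm

Choose $C\ge0$, $\sigma>1$, a first trial value $\eta^{\rm init}\ge\eta_{\min}>0$ for $\eta_{0,1}$, and weights $0\le\beta_i\le(1-1/i)^2$. Set $B_1^{ag}=B_1$, $\alpha_1=1$ and $Q_1=0$. Iteration $i$ is as follows.

1. For $i>1$, start from the safeguarded BB value (with $0/0=0$)
$$\eta_{0,i}=\max\{\eta_{\min},\ \|\Delta B_i\|_H^2/\|\Delta B_i\|^2\}.$$
2. Put $\eta_i=\alpha_i\eta_{0,i}$, where for $i>1$ the number $\alpha_i\in(0,1)$ solves $\frac1{\alpha_{i-1}\eta_{i-1}}=\frac{1-\alpha_i}{\alpha_i\eta_i}$. Compute
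$$\begin{aligned}B_i^{md}&=(1-\alpha_i)B_i^{ag}+\alpha_iB_i,\\ B_{i+1}&=\operatorname{prox}_{P/\eta_i}\big(B_i-\eta_i^{-1}\mathcal A^*(\mathcal AB_i^{md}-\mathcal Y)\big),\\ \Gamma_i&=\|\Delta B_{i+1}\|^2-\eta_{0,i}^{-1}\|\Delta B_{i+1}\|_H^2,\qquad Q_{i+1}=\beta_iQ_i+\Gamma_i.\end{aligned}$$
3. Accept the step if
$$Q_{i+1}\ge-C/i^2.\tag{3}$$
Otherwise multiply $\eta_{0,i}$ by $\sigma$ and return to 2.
4. Set $B_{i+1}^{ag}=(1-\alpha_i)B_i^{ag}+\alpha_iB_{i+1}$.

From now on all quantities refer to accepted steps. Let $\bar\eta$ be an upper bound for $\|H\|_2$ and all $\eta_{0,i}$. Since (3) holds once $\eta_{0,i}\ge\|H\|_2$, one may take $\bar\eta=\max\{\eta^{\rm init},\sigma\|H\|_2\}$. Write
$$\kappa=\bar\eta/\eta_{\min},\qquad R^2=\|B_1-\hat B\|^2+2C,\qquad \mathcal E_i=l(B_{i+1})-l(\hat B).$$

*Memory.* The variable $Q_i$ stores unused slack from earlier steps. We assume that, for some $i_0$,
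$$\beta_i^2\le1-\alpha_i\quad\text{for all } i>i_0.\tag{M}$$
The relations below give $\alpha_i\le2\sqrt\kappa/i$. So (M) holds, with $i_0$ depending only on $\kappa$, when $\beta_i\le1/i$, the size used in the experiments of [1]. It also holds for $\beta_i=(1-1/i)^m$ with $m>\sqrt\kappa$, with $i_0$ depending on $\kappa$ and $m$.

*Remark.* For pairs, Algorithm 2 of [1] measures displacements by $\|\Delta L+\Delta S\|$. We analyze their Algorithm 1 applied to the pair. The two coincide when $\eta_{\min}\ge2\|\mathcal X\|_2^2$.

### 2.2 An equivalent recursion

Set $t_0=0$, $w_0=0$ and
$$\tau_i=\eta_{0,i}^{-1/2},\quad t_i=\tau_i/\alpha_i,\quad a_i=\tau_it_i,\quad\theta_i=t_{i-1}/t_i,$$
$$z_i=B_{i+1}-\hat B,\qquad w_i=t_i(B^{ag}_{i+1}-\hat B).$$
Then $a_i=1/\eta_i=t_i^2-t_{i-1}^2$ and $\theta_i^2=1-\alpha_i$. The increments $\delta_i=t_i-t_{i-1}$ satisfy
$$\tau_i/2\le\delta_i\le\tau_i,\qquad \delta_i=\tau_i/2+\delta_i^2/(2t_i).\tag{4}$$
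The function $D(z)=l(\hat B+z)-l(\hat B)-\frac12\|z\|_H^2$ is convex, and $D\ge0=D(0)$ by optimality of $\hat B$. With $d_i=D(z_i)$ we have $\mathcal E_i=\frac12\|z_i\|_H^2+d_i$. The updates become
$$z_i=\operatorname{prox}_{a_iD}\big(z_{i-1}-\tau_iH(\theta_iw_{i-1}+\tau_iz_{i-1})\big),\qquad w_i=\theta_iw_{i-1}+\tau_iz_i.\tag{5}$$
Given the second equation, the first is equivalent to
$$(I-\tau_i^2H)\Delta z_i+\tau_iHw_i+a_ig_i=0,\qquad g_i\in\partial D(z_i).\tag{6}$$

**Lemma 2.1.** *For every $n$, with or without (M),*
$$\|z_n\|^2+\|w_n\|_H^2+\sum_{i=1}^n\big(\tau_i^2\|z_{i-1}\|_H^2+2a_id_i\big)\le R^2.$$
*In particular, $\sum_{i\ge1}\mathcal E_i\le\bar\eta R^2/2$.*

*Proof.* Pair (6) with $2z_i$ and use $2\langle u-v,u\rangle=\|u\|^2-\|v\|^2+\|u-v\|^2$ three times. This gives
$$\|z_i\|^2+\|w_i\|_H^2+\tau_i^2\|z_{i-1}\|_H^2+\Gamma_i+2a_i\langle g_i,z_i\rangle=\|z_{i-1}\|^2+\theta_i^2\|w_{i-1}\|_H^2.\tag{7}$$
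For any numbers $c_i$,
$$\sum_{i=1}^nc_i\Gamma_i=c_nQ_{n+1}+\sum_{i=1}^{n-1}(c_i-c_{i+1}\beta_{i+1})Q_{i+1}.\tag{8}$$
With $c_i=1$, (3) gives $\sum_{i\le n}\Gamma_i\ge-2C$. Now sum (7) and use $\langle g_i,z_i\rangle\ge d_i$. The last claim follows from $a_i\ge\tau_i^2\ge1/\bar\eta$. ∎

## 3 Theoretical Properties

Lemma 2.1 is the usual energy argument. It gives the best thresholded iterate only the unaccelerated bound $O(1/k)$. Our main result gains a factor $\sqrt k$.

**Proposition 1.** *Assume (M). There is a constant $c$, depending only on $\kappa$ and $i_0$, such that for every problem (2) and every $k\ge1$,*
$$\sum_{i=1}^k i\,\mathcal E_i\le c\,\bar\eta R^2\sqrt k.\tag{9}$$
*Consequently,*
$$\min_{1\le i\le k}\mathcal E_i\le 2c\,\bar\eta R^2k^{-3/2},\qquad \mathcal E_k\le c\,\bar\eta R^2k^{-1/2}.$$

The proof is in Appendix A. It does not use the BB formula, and applies to any values $\eta_{0,i}\in[\eta_{\min},\bar\eta]$ that pass (3).

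*Remark.* The constant does not depend on the dimension, the penalty, or the smallest eigenvalue of $H$. This matters for the low-rank plus sparse estimator, where $H$ is always singular.

*Remark.* Most iterates are about as good as the bound for the best one. By Markov's inequality, all but $\varepsilon k$ of the indices in $(k/2,k]$ satisfy $\mathcal E_i\le(2c/\varepsilon)\bar\eta R^2k^{-3/2}$. Since $\|\mathcal A(B_{i+1}-\hat B)\|^2\le2\mathcal E_i$, the same rates hold for the squared error of the fitted values.

## 4 A Modified Algorithm and its Convergence Properties

The inequality $\Gamma_i\ge0$ says that $\eta_{0,i}$ dominates the first BB quotient of the new displacement. We replace (3) by the same requirement for the second quotient:
$$\|H\Delta B_{i+1}\|^2\le\eta_{0,i}\|\Delta B_{i+1}\|_H^2.\tag{10}$$
This test also holds once $\eta_{0,i}\ge\|H\|_2$, and the product $H\Delta B_{i+1}$ can be reused for the next gradient. Local cocoercivity estimates of this kind are used for other purposes in [16, 17].

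**Proposition 2.** *(a) If (10) replaces (3), then $l(B_{i+1})+\frac12\eta_{0,i}\Gamma_i$ is nonincreasing, and*
$$\mathcal E_k\le c(\kappa)\,\bar\eta\,\|B_1-\hat B\|^2k^{-3/2}.$$
*(b) Let $\eta^{\rm init}=\eta_{\min}=\eta$ and $\mu I\preceq H\preceq\eta I$ with $\mu>0$. Under either test, with an absolute constant $c$,*
$$\mathcal E_k\le c\,\eta\,\|B_1-\hat B\|^2\min\{k^{-3/2},\ (\eta/\mu)^{5/2}k^{-4}\}.$$

The proof is in Appendix B.

*Remark.* Part (b) gives a setting in which the thresholded iterates beat the average, which can stay at $k^{-2}$. Take $l(b)=b^2/4+|b|/4$, $\eta=1$ and $B_1=1$. Then $B_2=1/4$ and $B_i=0=\hat B$ for $i\ge3$. The average $B^{ag}_{k+1}=1/(4t_k^2)$ keeps a false edge forever and has error at least $1/(16k^2)$.

## 5 Performance Evaluation in the Worst Case

We now show that the exponents $3/2$ and $1/2$ cannot be improved. Throughout this section $\eta^{\rm init}=\eta_{\min}$, while $C\ge0$ and $\sigma>1$ are arbitrary.

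### 5.1 Sparse network learning

**Proposition 3.** *There are absolute constants $c>0$ and $\Lambda_0$ with the following property. For every positive integer $\Lambda$, every $m\ge2$ and all sufficiently large $k$, there are data $X^0,\dots,X^T$ with $\|\mathcal X\|_2^2=\Lambda\eta_{\min}$ and a lasso penalty such that:*

*(a) For some $B_1\ne\hat B$, under either test and for all admissible $\beta_i$,*
$$\min_{1\le i\le k}\mathcal E_i\ge c\,\eta_{\min}\|B_1-\hat B\|^2k^{-3/2}.$$
*(b) If $\Lambda\ge\Lambda_0$, then for some $B_1\neq\hat B$, under test (3) with $\beta_i=(1-1/i)^m$,*
$$\max_{k/2\le i\le k}\mathcal E_i\ge c(\Lambda,m)\,\eta_{\min}\|B_1-\hat B\|^2k^{-1/2}.$$

*Remark.* For $m>\sqrt{\sigma\Lambda}$ and $C=0$, part (b) matches Proposition 1. So the last thresholded iterate can be polynomially worse than that of the unaccelerated method. In the example, slow coordinates build up slack of order $k^{-1/2}$ in $Q_i$. A group of identical series then misleads the BB rule and spends this slack in $O(\log k)$ steps.

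### 5.2 The line search without relaxation

One might hope to repair the last iterate by taking $C=0$ and $\beta_i=0$, which is the classical backtracking test. This fails, already for the value of $\eta_{\min}$ used in [1].

**Proposition 4.** *There are absolute constants $c,\vartheta>0$ such that, for all large $k$, some problem (2) with $\|H\|_2=10\eta_{\min}$, a piecewise linear convex penalty and a start $B_1\ne\hat B$ satisfies*
$$\mathcal E_k\ge c\,\eta_{\min}\|B_1-\hat B\|^2k^{-3/2+\vartheta}$$
*under test (3), for all admissible $\beta_i$.*

Both propositions are proved in Appendix C.

## 6 Discussion

The results depend on the least squares loss. Consider the smooth convex loss $\frac12\omega^2b^2+\frac14\min(b+\frac14,0)^2$ with $P=0$, $\eta_{0,i}=1$, $B_1=1$ and small $\omega$. The Bessel function $J_1$ is positive on $(0,3.8]$, so Lemma C.1 shows that $B_i^{md}>-1/4$ until $i\approx3.8/\omega$. Until then the gradient never sees the second term. At that time $B_{i+1}\approx J_0(3.8)<-0.4$. Hence the unaveraged iterates have no uniform rate over smooth convex losses.

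Two questions remain. For short memory, such as $\beta_i\le1/i$, we have only placed the last-iterate exponent between $1/2$ and $3/2-\vartheta$. Without (M), our only upper bound is Lemma 2.1. Our examples are also worst-case data sets and do not describe typical draws from (1). To guarantee the rate $k^{-3/2}$ for a thresholded iterate, one can keep the best one or use (10).

## Appendix A. Objective Error Bounds

**Proof of Proposition 1.** The case $R=0$ follows from Lemma 2.1. Otherwise rescale $l$ and $B$ so that $\bar\eta=R=1$. Constants in this appendix depend only on $\kappa$ and $i_0$. We have $\|H\|_2\le1$, $1\le\tau_i\le\sqrt\kappa$, and by (4),
$$i/2\le t_i\le\sqrt\kappa\,i,\qquad\delta_i=\tau_i/2+O(1/i).\tag{A.1}$$
Lemma 2.1 gives $\|z_i\|\le1$, $\|w_i\|_H\le1$ and $\sum a_id_i\le1$.

*Step 1: the line search.* Take $c_i=t_i$ in (8). Since $|\Gamma_i|\le4\kappa$, the terms with $i<i_0$ contribute $O(1)$. For $i\ge i_0$, (M) gives $0\le t_i-t_{i+1}\beta_{i+1}\le t_i$. By (3),
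$$\sum_{i\le n}t_i\Gamma_i\ge-O(\log(en)).\tag{A.2}$$

*Step 2: a smoother.* Let $K\ge\sqrt\kappa$ be a constant to be chosen, and put $h=\lceil K\sqrt k\rceil$. Until it is chosen, hidden constants do not depend on $K$. If $k<h$, then $k<K^2$ and Lemma 2.1 suffices. So assume $k\ge h$.

Starting from $\pi_0=0$ and $f_0=0$, define
$$\gamma_i=\frac1{1+h^{-2}\tau_i\pi_{i-1}},\qquad \pi_i=\tau_i+\theta_i\gamma_i\pi_{i-1},\qquad \pi_if_i=\tau_iz_i+\theta_i\gamma_i\pi_{i-1}f_{i-1}.$$
Fix $n$ with $h\le n\le k$. Define backwards $v_n=f_n$ and $v_{i-1}=\gamma_iv_i+(1-\gamma_i)f_{i-1}$, and put
$$r_i=z_i-v_i,\qquad\rho_i=\pi_i(f_i-v_i),\qquad q_i=w_i-\rho_i.$$
For $i\ge1$, $f_i$ is a convex combination of $z_1,\dots,z_i$, and $v_i$ is one of $f_i,\dots,f_n$. Also $v_0=v_1$ and $\rho_0=\rho_n=q_0=0$. From $\rho_{i-1}=\gamma_i\pi_{i-1}(f_{i-1}-v_i)$ we obtain
$$\Delta v_i=-h^{-2}\tau_i\rho_{i-1},\qquad \rho_i=\theta_i\rho_{i-1}+\tau_ir_i,\qquad q_i=\theta_iq_{i-1}+\tau_iv_i.\tag{A.3}$$

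We claim that
$$\tfrac12\min(t_i,h)\le\pi_i\le\min(t_i,2h).\tag{A.4}$$
Indeed, $t_i\pi_i=a_i+t_{i-1}\gamma_i\pi_{i-1}$, which gives $\pi_i\le t_i$. The map $\pi\mapsto\pi/(1+h^{-2}\tau_i\pi)$ is increasing. It sends $2h$ to at most $2h-\tau_i$, and any $\pi\le h/2$ to at least $\pi-\tau_i/4$. Finally, $\frac12t\min(t,h)$ increases by at most $a_i/2$ between $t_{i-1}$ and $t_i$. The other two bounds follow by induction. In particular, $1-\gamma_i\asymp1/h$ for $i>h$.

*Step 3: size of the smoothed quantities.* For $0\le i\le n$,
$$\begin{gathered}\|r_i\|\le2,\qquad\|\rho_i\|\lesssim\min(i,h),\\ \|v_i\|_H\lesssim1/h,\qquad\|\rho_i\|_H\lesssim1,\qquad\|q_i\|_H\lesssim\min(1,i/h).\end{gathered}\tag{A.5}$$
The first two bounds follow from convexity and (A.4). Next,
$$t_i\pi_if_i=\sum_{j\le i}(\gamma_{j+1}\cdots\gamma_i)a_jz_j .$$
The weights in parentheses increase to $1$, and the partial sums of $a_jz_j$ are $t_jw_j$. Abel summation gives $\|f_i\|_H\le2/\pi_i$. This bounds $\|v_i\|_H$ for $i\ge h$. For smaller indices use $\|v_{i-1}\|_H\le\|v_i\|_H+2\tau_i/h^2$. The last two bounds now follow from the definitions and from $t_iq_i=\sum_{j\le i}a_jv_j$.

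We improve these estimates in terms of the quantity we want to bound. Put
$$e_i=\|\Delta z_i\|+\|z_{i-1}\|_H,\qquad b_j=t_j\big(\|z_j-f_j\|^2+h^2\|f_j\|_H^2\big),$$
$$\mathcal M=h+\sum_{i\le k}t_ie_i^2+\max_{h\le j\le k}b_j,\qquad\epsilon_i=\min\big(1,\sqrt{\mathcal M/i}\big),\quad\epsilon_0=1.$$
Note that $\|z_i\|_H\le e_i$ and $\epsilon_{i-1}\asymp\epsilon_i$. We claim that
$$\|r_i\|+\|\rho_i\|/h+h\|v_i\|_H\lesssim\epsilon_i.\tag{A.6}$$
By (A.5), only $i\ge h$ needs proof. The bound on $v_i$ holds because it is a convex combination of $f_i,\dots,f_n$. For $j>h$,
$$f_{j-1}-v_{j-1}=\gamma_j(f_j-v_j)-\frac{\tau_j}{\theta_j\pi_{j-1}}(z_j-f_j),$$
and the last coefficient is $O(1-\gamma_j)$. Backward induction from $f_n=v_n$ gives $\|f_i-v_i\|\lesssim\sqrt{\mathcal M/i}$. This proves (A.6). By (A.3),
$$\|\Delta v_i\|\lesssim\epsilon_i/h,\qquad\|\Delta v_i\|_H\lesssim h^{-2},\qquad\|\Delta r_i\|\lesssim e_i+\epsilon_i/h.$$

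Call a quantity *negligible* if it is $O(\sqrt{h\mathcal M}+\mathcal M/K)$. We write $\approx$ and $\gtrapprox$ for equality and inequality up to negligible terms. By Cauchy–Schwarz and $\log(ek)\lesssim h\le\mathcal M$, the sum over $i\le k$ of each of the following is negligible:
$$ie_i\epsilon_i/h,\qquad e_i,\qquad\epsilon_i/h,\qquad1/i,\qquad\epsilon_i\min(1,h/i).\tag{A.7}$$

*Step 4: the multiplier.* Unmarked sums now run over $1\le i\le n$. Let $\chi_i=\delta_i/(2\tau_i)=\frac14+O(1/i)$ and
$$y_i=t_ir_i-\chi_i\rho_{i-1},\qquad\text{so that}\qquad\tau_iy_i=t_i\Delta\rho_i+\tfrac12\delta_i\rho_{i-1}.$$
Pairing (6) with $y_i$ and summing gives $\Sigma_1+\Sigma_2-\Sigma_3+\Sigma_4=0$, where
$$\Sigma_1=\sum\langle\Delta z_i,y_i\rangle,\qquad\Sigma_2=\sum\langle w_i,\tau_iy_i\rangle_H,$$
$$\Sigma_3=\sum\tau_i^2\langle\Delta z_i,y_i\rangle_H,\qquad\Sigma_4=\sum a_i\langle g_i,y_i\rangle.$$
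For any sequence and any semi-inner product,
$$\sum t_i\langle\Delta u_i,u_i\rangle=\tfrac12t_n\|u_n\|^2+\tfrac12\sum t_i\|\Delta u_i\|^2-\tfrac12\sum\delta_i\|u_{i-1}\|^2.\tag{A.8}$$
Taking $u=\rho$ yields
$$\sum\langle\rho_{i-1},\tau_iy_i\rangle=-\tfrac12\sum t_i\|\Delta\rho_i\|^2.\tag{A.9}$$

*The sum $\Sigma_1$.* Split $\Delta z_i=\Delta v_i+\Delta r_i$. By (A.3) and (A.9), $\sum\langle\Delta v_i,y_i\rangle\ge0$. In the other part, replacing $\chi_i$ by $\frac14$ costs $O(\sum\|\Delta r_i\|)$. Summation by parts gives $-\sum\langle\Delta r_i,\rho_{i-1}\rangle=\sum\langle r_i,\Delta\rho_i\rangle$, and $\Delta\rho_i=\tau_ir_i-(\delta_i/t_i)\rho_{i-1}$. With (A.8),
$$\begin{aligned}\sum\langle\Delta r_i,y_i\rangle\approx{}&\tfrac12t_n\|r_n\|^2+\tfrac12\sum t_i\|\Delta r_i\|^2\\&+\sum\Big[\frac{\tau_i}4\|r_i\|^2-\frac{\delta_i}2\|r_{i-1}\|^2-\frac{\delta_i}{4t_i}\langle r_i,\rho_{i-1}\rangle\Big].\end{aligned}$$
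By (A.1), the leading terms in the bracket cancel, and it is $O(\|\Delta r_i\|+1/i+\epsilon_i\min(1,h/i))$. Also $\|\Delta r_i\|^2\ge\|\Delta z_i\|^2-O(e_i\epsilon_i/h)$. Hence, by (A.7),
$$\Sigma_1\gtrapprox\tfrac12t_n\|z_n-f_n\|^2+\tfrac12\sum t_i\|\Delta z_i\|^2.\tag{A.10}$$

*The sum $\Sigma_2$.* Split $w_i=\rho_i+q_i$. By (A.9) and $\|\Delta\rho_i-\tau_iz_i\|_H\lesssim\epsilon_i/h+1/i$,
$$\sum\langle\rho_i,\tau_iy_i\rangle_H=\tfrac12\sum t_i\|\Delta\rho_i\|_H^2+\tfrac12\sum\delta_i\langle\Delta\rho_i,\rho_{i-1}\rangle_H\gtrapprox\tfrac12\sum t_i\tau_i^2\|z_i\|_H^2.$$
Summation by parts and (A.3) give
$$\sum\langle q_i,\tau_iy_i\rangle_H=\sum\langle\tfrac12\delta_iq_i-a_iv_i,\rho_{i-1}\rangle_H=h^2\sum\langle t_iv_i-\chi_iq_i,\Delta v_i\rangle_H.$$
Replacing $\chi_i$ by $\frac14$ costs $O(\sum1/i)$. Further,
$$-\sum\langle q_i,\Delta v_i\rangle_H=\sum\langle\Delta q_i,v_{i-1}\rangle_H-\langle q_n,v_n\rangle_H,$$
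where $h^2|\langle q_n,v_n\rangle_H|\lesssim h$ and $\Delta q_i=\tau_iv_i-(\delta_i/t_i)q_{i-1}$. With (A.8),
$$\begin{aligned}\sum\langle q_i,\tau_iy_i\rangle_H\gtrapprox{}&\tfrac12h^2t_n\|v_n\|_H^2\\&+\sum h^2\Big[\frac{\tau_i}4\langle v_i,v_{i-1}\rangle_H-\frac{\delta_i}2\|v_{i-1}\|_H^2-\frac{\delta_i}{4t_i}\langle q_{i-1},v_{i-1}\rangle_H\Big].\end{aligned}$$
The leading terms cancel again, and each summand is $O(\epsilon_i/h+1/i+\epsilon_i\min(1,h/i))$. Hence
$$\Sigma_2\gtrapprox\tfrac12h^2t_n\|f_n\|_H^2+\tfrac12\sum t_i\tau_i^2\|z_i\|_H^2.\tag{A.11}$$

*The sum $\Sigma_3$.* Since $\|y_i-t_iz_i\|_H\lesssim i\epsilon_i/h+1$,
$$\Sigma_3\approx\tfrac12\sum t_i\tau_i^2\big(\|z_i\|_H^2-\|z_{i-1}\|_H^2+\|\Delta z_i\|_H^2\big).\tag{A.12}$$

*The sum $\Sigma_4$.* We have $y_i=t_i(z_i-\tilde v_i)$ with
$$\tilde v_i=v_i+\frac{\chi_i\gamma_i\pi_{i-1}}{t_i}(f_{i-1}-v_i).$$
The fraction lies in $[0,\frac12]$ and vanishes for $i=1$. So $\tilde v_i$ is a convex combination of $z_1,\dots,z_n$. Apply the linear constructions $f,v,\rho,y$ to the scalar sequence $d_i\ge0$ in place of $z_i$, and mark the results with a hat. The inequalities $\langle g_i,z_i-z_j\rangle\ge d_i-d_j$ give $\langle g_i,y_i\rangle\ge\hat y_i$. Thus
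$$\Sigma_4\ge\sum a_i\hat y_i=-\tfrac12\sum_{i<n}\delta_{i+1}(t_{i+1}+2t_i)\hat\rho_i\ge-O\Big(\sum_{i<n}F_i\Big),$$
where $F_i=t_i\pi_i\hat f_i\ge t_i\hat\rho_i$. These nonnegative numbers satisfy $F_i=a_id_i+\gamma_iF_{i-1}$. Therefore $F_i\le1$ and $\sum_{i<n}(1-\gamma_{i+1})F_i\le1$. Splitting the sum at $i=h$ gives $\sum_{i<n}F_i\lesssim h$, so $\Sigma_4\gtrapprox0$.

*Step 5: conclusion.* Combining this with (A.10)–(A.12), for every $h\le n\le k$,
$$0\gtrapprox b_n+\sum_{i\le n}t_i\Gamma_i+\sum_{i\le n}t_i\tau_i^2\|z_{i-1}\|_H^2.$$
By (A.2), each of the three terms is negligible. Moreover,
$$\|\Delta z_i\|^2\le\Gamma_i+2\kappa(\|z_i\|_H^2+\|z_{i-1}\|_H^2),\qquad t_k\|z_k\|_H^2\le2b_k.$$
So $\mathcal M$ itself is negligible: $\mathcal M\le c'(\sqrt{h\mathcal M}+\mathcal M/K)$. Choosing $K=\max(2c',\sqrt\kappa)$ gives $\mathcal M\le4c'^2h$, and hence
$$\sum_{i\le k}i\,e_i^2\lesssim\sqrt k.\tag{A.13}$$
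Since $\mathcal E_i\le\frac12e_i^2+d_i$ and $\sum i\,d_i\le2\sum a_id_i\le2$, this proves (9). ∎

## Appendix B. Convergence Analysis of the Modified Algorithm

**Proof of Proposition 2.** (a) By Cauchy–Schwarz, $\|u\|_H^4\le\|Hu\|^2\|u\|^2$, so (10) implies $\Gamma_i\ge0$. Appendix A therefore applies with $C=0$ and $\beta_i=0$. We keep its normalization, and constants depend only on $\kappa$. Put
$$u_i=\Delta z_i/\tau_i,\qquad M_i=I-\tau_i^2H,\qquad\tilde\Gamma_i=\langle M_iu_i,u_i\rangle=\eta_{0,i}\Gamma_i.$$
Then (6) reads $M_iu_i+Hw_i+t_ig_i=0$. Subtract $\theta_{i+1}$ times this equation from the next one:
$$M_{i+1}u_{i+1}+\tau_{i+1}Hz_{i+1}+t_{i+1}g_{i+1}-\theta_{i+1}t_ig_i=\theta_{i+1}M_iu_i.$$
Pair with $u_{i+1}$. Since $t_{i+1}-\theta_{i+1}t_i=\tau_{i+1}$ and $\langle g_i,\Delta z_{i+1}\rangle\le d_{i+1}-d_i\le\langle g_{i+1},\Delta z_{i+1}\rangle$,
$$\tilde\Gamma_{i+1}+\mathcal E_{i+1}-\mathcal E_i+\tfrac12\|\Delta z_{i+1}\|_H^2\le\tfrac12\|M_iu_i\|^2+\tfrac12\|u_{i+1}\|^2.$$
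Now $\|u_{i+1}\|^2-\|\Delta z_{i+1}\|_H^2=\tilde\Gamma_{i+1}$, and (10) says exactly that $\|M_iu_i\|^2\le\tilde\Gamma_i$. So $\mathcal E_i+\frac12\tilde\Gamma_i$ is nonincreasing. By (9) and (A.13),
$$\mathcal E_k+\tilde\Gamma_k\lesssim k^{-3/2}.\tag{B.1}$$

(b) No trial is rejected, and we may take $\bar\eta=\eta=1$. Then $\tau_i=1$, $\kappa=1$, and $M=I-H$ satisfies $0\preceq M\preceq(1-\mu)I$. Let $x_i=w_i/t_i$, so that
$$M\Delta z_i/t_i+Hx_i+g_i=0,\qquad\Delta x_i=(z_i-x_{i-1})/t_i,\qquad z_i-x_i=\theta_i^2(z_i-x_{i-1}).$$
Take the difference of two consecutive instances of the first equation, pair it with $t_{i+1}\Delta z_{i+1}$, and use monotonicity of $\partial D$. For $V_i=\|z_i-x_{i-1}\|_H^2+\Gamma_i$, the computation in (a) gives
$$V_{i+1}\le\|z_i-x_i\|_H^2+\theta_{i+1}^{-2}\|M\Delta z_i\|^2\le\theta_i^4\|z_i-x_{i-1}\|_H^2+\theta_{i+1}^{-2}(1-\mu)\Gamma_i.$$
Let $j=\lceil6/\mu\rceil$. Since $\theta_i^2\ge1-2/i$, we get $V_{i+1}\le\theta_i^4V_i$ for $i\ge j$. By (B.1) and $\|x_i\|_H\le1/t_i$, we have $V_j\lesssim j^{-3/2}$. Hence $V_i\lesssim j^{5/2}i^{-4}$ for $i\ge j$.

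For $k\ge j$ it follows that $\|x_{k-1}\|_H\le\sum_{i\ge k}\sqrt{V_i}/t_i\lesssim j^{5/4}k^{-2}$. The same bound then holds for $\|x_k\|_H$ and $\|z_k\|_H$. Finally, as $t_k\sqrt\mu\ge1$,
$$d_k\le\langle g_k,z_k\rangle\le\Big(\|x_k\|_H+\frac{\sqrt{\Gamma_k}}{t_k\sqrt\mu}\Big)\|z_k\|_H\lesssim j^{5/2}k^{-4}.$$
For $k<j$ the claim follows from (B.1). ∎

## Appendix C. Lower Bounds

We take $\eta_{\min}=1$. Constants are absolute unless stated otherwise, and the auxiliary letters of Appendices A and B are reused. Our examples are orthogonal sums of blocks, and $\Gamma_i$ is the sum of the contributions of the blocks. If $\tau_j=1$ and $\Gamma_j\ge0$ for all $j\le i$, then (3) holds and the next trial step is again $\tau_{i+1}=1$.

### C.1 The slow block

For a scalar coordinate with $H=\omega^2$, $D=0$ and $\tau_i=1$, (5) becomes
$$\binom{z_i}{\omega w_i}=\mathsf T_i\binom{z_{i-1}}{\omega w_{i-1}},\qquad\mathsf T_i=\begin{pmatrix}1-\omega^2&-\omega\theta_i\\\omega(1-\omega^2)&\theta_i(1-\omega^2)\end{pmatrix}.\tag{C.1}$$
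For $\omega<1$, (6) gives $\Gamma_i\ge\omega^4w_i^2$, and (7) shows that $\mathsf T_i$ is a contraction. By (4), $t_i=i/2+O(\log(ei))$ and $1-\theta_i=1/i+O(i^{-3/2})$.

We use the following facts about Bessel functions [18]. The vectors $J=(J_0,J_1)'$ and $Y=(Y_0,Y_1)'$ solve
$$\dot u=A(s)u,\qquad A(s)=\begin{pmatrix}0&-1\\1&-1/s\end{pmatrix}.$$
The function $J$ is entire, with $J(0)=(1,0)'$. For $s\ge1$, the matrix $\Psi=(J,Y)$ has norm $O(s^{-1/2})$ and determinant $-2/(\pi s)$, and
$$J(s)=\sqrt{2/(\pi s)}\,\big(\cos(s-\tfrac\pi4),\ \sin(s-\tfrac\pi4)\big)'+O(s^{-3/2}).$$

**Lemma C.1.** *If $z_0=1$, $0<\omega<1$ and $i\omega^2\le1$, then*
$$\|(z_i,\omega w_i)'-J(i\omega)\|\lesssim(\sqrt\omega+i\omega^2)(1+i\omega)^{-1/2}.$$

*Proof.* Let $i_1=\lceil1/\omega\rceil$. For $i\le i_1$, Taylor's formula and $J_1(s)=O(s)$ give
$$\|J(i\omega)-\mathsf T_iJ((i-1)\omega)\|\lesssim\omega^2+\omega i^{-1/2}.$$
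Since $\mathsf T_i$ is a contraction, the accumulated error is $O(\sqrt\omega)$.

For $i>i_1$, both $\mathsf T_i$ and $\Psi(i\omega)\Psi((i-1)\omega)^{-1}$ equal $I+\omega A(i\omega)+O(\omega^2+i^{-3/2})$. The condition number of $\Psi$ is bounded on $[1,\infty)$. So $u_i=\Psi(i\omega)^{-1}(z_i,\omega w_i)'$ satisfies $\|\Delta u_i\|\lesssim(\omega^2+i^{-3/2})\|u_{i-1}\|$. Hence $u_i=(1,0)'+O(\sqrt\omega+i\omega^2)$. ∎

Let $\omega_0^2=c_0/k$. The *slow block* has $d$ coordinates, with frequencies on a uniform grid in $[\omega_0,2\omega_0]$, each started at $d^{-1/2}$.

**Lemma C.2.** *For a small constant $c_0$, large $k$ and sufficiently large $d$, the slow block with unit steps satisfies*
$$\|z_i\|_H^2\gtrsim k^{-3/2},\qquad\Gamma_i\gtrsim k^{-2}\qquad(1\le i\le k),$$
*and, for a constant $c_1>0$,*
$$\Gamma_i\ge c_1k^{-3/2},\qquad\|z_i\|^2+\|w_i\|_H^2\lesssim k^{-1/2}\qquad(k/4\le i\le k).$$

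*Proof.* By continuity and the asymptotic formula, $\int_1^2J_0(us)^2du\asymp(1+s)^{-1}$ for $s\ge0$. The same holds for $J_1$ when $s\ge1/2$. Take $s=i\omega_0$. For small $c_0$ and large $k,d$, Lemma C.1 transfers these estimates to $\|z_i\|^2$ and $\|w_i\|_H^2$. Since $\|z_i\|_H^2\ge\omega_0^2\|z_i\|^2$ and $\Gamma_i\ge\omega_0^2\|w_i\|_H^2$, this proves everything except the bound on $\Gamma_i$ for $i\omega_0<1/2$.

In that range every coordinate of $z_1,\dots,z_i$ exceeds $d^{-1/2}/2$, because $J_0>0.7$ on $[0,1]$. So does every coordinate of $w_i$, and $\Gamma_i\ge\omega_0^4/4$. ∎

### C.2 Proof of Proposition 3

*The problem.* We first build a lasso regression with penalty level $1$. A slow coordinate has objective $\frac12(2\omega+\omega^{-1}-\omega b)^2+|b|$, with minimizer $2$. Its function $D$ vanishes on $[-2,\infty)$, and by (7) its iterates $z_i$ stay in $[-1,1]$. With unit steps it therefore follows (C.1).

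We add a block of $\Lambda$ identical regressors, with objective $\frac12(3-\mathbf 1'b)^2+\|b\|_1$ on $\mathbb R^\Lambda$ and minimizer $(2,0,\dots,0)$. Then $\|H\|_2=\Lambda$.

Any regression with observations $(x_j,y_j)$ can be embedded in a VAR problem through the series
$$(x_1,0),\ (0,y_1),\ 0,\ (x_2,0),\ (0,y_2),\ 0,\ \dots$$
Here $\mathcal X'\mathcal X=\operatorname{diag}(\sum x_jx_j',\sum y_j^2)$, and $\mathcal X'\mathcal Y$ vanishes except for $\sum x_jy_j$ in its last column. All other entries of $B$ stay at zero if they start there. Multiplying the $y_j$, the penalty level and $B_1$ by a small common factor ensures $\|\mathcal X\|_2^2=\Lambda$. This only rescales the runs below, since they have $Q_i\ge0$ throughout.

*(a)* Start the second block at its minimizer, where it stays. Both BB quotients are at most $4\omega_0^2<1$, so all steps are unit steps under either test. Lemma C.2 gives the claim.

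*(b)* Start the second block at $z_0=(\xi_0,0,\dots,0)$, with $\xi_0<0$ chosen below. Its iterates have the form $(\xi_i,\zeta_i,\dots,\zeta_i)$. Let $s_i$ and $W_i$ be the sums of the coordinates of $z_i$ and $w_i$ in this block. By (5),
$$\begin{gathered}\phi_i=\tau_i(\theta_iW_{i-1}+\tau_is_{i-1}),\qquad\xi_i=\xi_{i-1}-\phi_i,\\ \zeta_i=\max(\zeta_{i-1}-\phi_i,0),\qquad W_i=\theta_iW_{i-1}+\tau_is_i.\end{gathered}$$
These formulas hold while $\xi_i\ge-2$ and $\zeta_{i-1}-\phi_i\ge-2a_i$. Both conditions will hold, because $a_i\ge\Lambda^{-1/2}$ and all the quantities involved will be $O_{\Lambda}(k^{-1/4})$.

Call step $i$ a *kick of size $c>0$* if $\tau_i=1$, $\zeta_{i-1}=0$, $\xi_{i-1}\le0$, $W_{i-1}\le0$ and $\phi_i=-c$. The block then moves by $c\mathbf 1$, and
$$0\le\xi_i\le c,\qquad\zeta_i=c,\qquad W_i=(\Lambda-1)c,\qquad s_i=\xi_i+W_i.\tag{C.2}$$

*Hidden growth.* Step 1 is a kick. Suppose that a kick of size $c$ at step $i$ is followed by two unit steps. Then $\zeta_{i+1}=0$, $\xi_{i+1}=-(1+\theta_{i+1})W_i$ and $W_{i+1}=-W_i$. So step $i+2$ is a kick of size $c'\ge(\Lambda-1)c$, and $|\Delta s_i|,|\Delta s_{i+1}|\le4c'$.

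Let $n$ be the first odd integer with $n\ge k/2$. Choose $\xi_0$ so that, with unit steps, the kick at step $n$ has size $c_*$, where $32c_*^2=c_1k^{-3/2}$. For $i<n$ this block contributes at least $-(\Delta s_i)^2\ge-16c_*^2$ to $\Gamma_i$. For $i<k/4$ its contribution is exponentially small in $k$. By Lemma C.2, the total $\Gamma_i$ is at least half the contribution of the slow block for every $i<n$. So the algorithm does take unit steps before step $n$, and tries a unit step at $n$.

*The burst.* We now follow the BB trial values, so that $\Lambda^{-1/2}\le\tau_i\le1$, and check (3) afterwards. By (7), the energy $\|z_i\|^2+\|w_i\|_H^2$ of the slow block does not increase. By (5) and Lemma C.2, its squared displacement remains $O(k^{-3/2})$. This is at most $\Lambda c_*^2$ if $\Lambda_0$ is large.

Let step $i\ge n$ be a kick of size $c\ge c_*$. For large $\Lambda$ and $k$, the next three steps are as follows.

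1. The BB quotient is at least $\Lambda^2c^2/(2\Lambda c^2)$, so $\tau_{i+1}\asymp\Lambda^{-1/2}$. By (C.2), $\phi_{i+1}\asymp\sqrt\Lambda\,c$. Hence $\zeta_{i+1}=0$, $-\xi_{i+1}\asymp\sqrt\Lambda\,c$, and $0\le\theta_{i+1}W_i-W_{i+1}\lesssim c$.
2. We have $|\Delta s_{i+1}|\ge(\Lambda-1)c$, and the total squared displacement is $O(\Lambda c^2)$. So again $\tau_{i+2}\asymp\Lambda^{-1/2}$ and $\phi_{i+2}\asymp\sqrt\Lambda\,c$. Hence $\zeta_{i+2}=0$, $-\xi_{i+2}\asymp\sqrt\Lambda\,c$, and $0\le\theta_{i+2}W_{i+1}-W_{i+2}\lesssim c$.
3. Within this block only $\xi$ has just moved, so the BB quotient is at most $1$ and $\tau_{i+3}=1$. Then $\phi_{i+3}=\theta_{i+3}W_{i+2}+\xi_{i+2}>0$. This gives $\zeta_{i+3}=0$, $\xi_{i+3}=-\theta_{i+3}W_{i+2}$ and $W_{i+3}=0$.

Once more only $\xi$ has moved, so $\tau_{i+4}=1$. Thus step $i+4$ is a kick of size between $\Lambda c/2$ and $\Lambda c$.

It remains to check (3). For $n\le i\le k$, let $c$ be the size of the latest kick. For absolute constants $c',c''>0$,
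$$Q_{i+1}=\sum_{j\le i}(j/i)^m\Gamma_j\ge c'4^{-m}k^{-1/2}-\sum_{j=n}^i(\Delta s_j)^2\ge c'4^{-m}k^{-1/2}-c''\Lambda^2c^2.$$
No trial is rejected while the right side is nonnegative, which it is at $i=n$ for large $k$. The last kick with this property occurs within $O(\log k)$ steps of $n$. Its size satisfies $c''\Lambda^4c^2>c'4^{-m}k^{-1/2}$. At that kick, $\mathcal E_i\ge s_i^2/2\ge c^2/2$ by (C.2). Since $\|B_1-\hat B\|^2\le2$, the claim follows. ∎

### C.3 Proof of Proposition 4

Fix $\tau_i=1$. A *path* consists of a point $z_0$ and vectors $w_0=0,w_1,\dots,w_k$, with $z_i=w_i-\theta_iw_{i-1}$. Its *forces* are $G_i=-(I-H)\Delta z_i-Hw_i$. Suppose that, for all $1\le i\le k$,
$$\Gamma_i\ge0,\qquad\langle G_i,z_i-z\rangle\ge0\quad\text{for }z\in\{0,z_1,\dots,z_k\}.\tag{C.3}$$
Then $D(z)=\max\{0,\max_i\langle G_i,z-z_i\rangle/t_i\}$ vanishes at these points, and $G_i/t_i\in\partial D(z_i)$. By (6), FNSL applied to $\frac12\|z\|_H^2+D(z)$ follows the path. We build such a path from the slow block, whose forces vanish, and blocks of two further kinds.

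*The stiff block.* Let $0<\nu_{i-1}\le\nu_i\le2\nu_{i-1}$. Take $H=10I$, mutually orthogonal $w_i$ with $\|w_i\|^2=\nu_i$, and $z_0=-w_1/9$. Then $G_1=0$, and for $i\ge2$,
$$G_i=-w_i-9(1+\theta_i)w_{i-1}+9\theta_{i-1}w_{i-2},\qquad\langle G_i,z_i\rangle=9\theta_i(1+\theta_i)\nu_{i-1}-\nu_i.$$
For $j\ge1$ with $j\ne i$, the product $\langle G_i,z_j\rangle$ can be positive only when $j=i+1$ or $j=i-2$. It then equals $\theta_{i+1}\nu_i$ or $9\theta_{i-1}\nu_{i-2}$. Since $\theta_i$ increases and $\theta_2>0.6$, both values are at most $9\theta_i\nu_{i-1}$. Hence, for $i\ge2$ and $z=0$ or $z=z_j$ with $j\ne i$,
$$\langle G_i,z_i-z\rangle\ge9\theta_i^2\nu_{i-1}-\nu_i\ge\nu_i/2.\tag{C.4}$$
The cost of this margin is $\Gamma_i=-9\|\Delta z_i\|^2\ge-54\nu_i$, for all $i\ge1$.

*A rotating block.* Let $c_2\le1/4$ be a small constant, let $4\le N\le c_2k$, and take $H=\omega^2I$ on $\mathbb R^2$ with $\omega^2=c_2/N$. Let $(\zeta_i,\omega\varpi_i)$ solve (C.1) coordinatewise for $i\ge k-2N$, starting from the two standard basis vectors. Each $\mathsf T_i$ is within $O(\omega^2+1/k)$ of a rotation, so their products are within $O(c_2)$ of rotations. Thus $\|\zeta_i\|$ and $\omega\|\varpi_i\|$ lie in $[\frac12,2]$.

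Fix a smooth function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$, and put $\psi_i=\psi((i-k+2N)/N)$. Define a path by $z_0=0$ and $w_i=\rho\psi_i\varpi_i$, with $w_i=0$ for $i\le k-2N$. With $y_i=\varpi_i-\zeta_i$,
$$z_i=\rho(\psi_i\zeta_i+\Delta\psi_i\,y_i),\qquad G_i=-\rho(1-\omega^2)\big(\Delta\psi_i\,\zeta_{i-1}+\Delta^2\psi_i\,y_i+\Delta\psi_{i-1}\,\Delta y_i\big).$$
Here $|\Delta\psi_i|\lesssim1/N$, $|\Delta^2\psi_i|\lesssim1/N^2$, $\|y_i\|\lesssim\sqrt N$ and $\|\Delta y_i\|\lesssim1$. So $\|z_i\|\lesssim\rho$ and $\|G_i\|\lesssim\rho/N$. The forces vanish outside $(k-2N,k-N]$. We always have $\Gamma_i\ge0$, and $\Gamma_i\ge\omega^4\|w_i\|^2\gtrsim\rho^2/N$ for $i>k-N$.

Given a level $\nu>0$, take $\rho^2$ to be a small constant times $N\nu$. Then, for a constant $c_3\in(0,1]$ and all $z\in\{0,z_1,\dots,z_k\}$,
$$|\langle G_i,z_i-z\rangle|\le\nu/2\ \text{ for all }i,\qquad\Gamma_i\ge54c_3\nu\ \text{ for }i>k-N.\tag{C.5}$$

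*Assembly.* Let $N_j=4\cdot2^{n-j}$ for $j=1,\dots,n$, where $n$ is the largest integer with $N_1\le c_2k$. The windows $I_j=(k-2N_j,k-N_j]$ are consecutive and lie in $(k/2,k]$. Put $54\nu=c_1k^{-3/2}$ and $\nu^{(j)}=(1+c_3)^{j-1}\nu$.

Take the orthogonal sum of the slow block, the rotating blocks with parameters $(N_j,\nu^{(j)})$, and one stiff block. In the stiff block, set $\nu_i=\nu\min(1,2^{i-k/2})$ before $I_1$, $\nu_i=\nu^{(j)}$ on $I_j$, and $\nu_i=\nu^{(n)}$ after $I_n$.

At any time, at most one rotating block has a nonzero force. So (C.4) and (C.5) give the second condition in (C.3). The first condition holds before $I_1$ by Lemma C.2. On $I_j$, and also after $I_n$ with $j=n$,
$$\Gamma_i\ge54\Big(\nu+c_3\sum_{j'<j}\nu^{(j')}-\nu^{(j)}\Big)=0.$$
Finally, $\|z_0\|^2\le2$, and the stiff block alone gives $\mathcal E_k\ge5\nu^{(n)}\gtrsim k^{-3/2+\vartheta}$ with $\vartheta=\log_2(1+c_3)$. ∎

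## References

[1] S. Basu, X. Li and G. Michailidis. Low rank and structured modeling of high-dimensional vector autoregressions. arXiv:1812.03568.

[2] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* 16, 2006.

[3] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[4] J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.* 8, 1988.

[5] Y. Chen, X. Li, Y. Ouyang and E. Pasiliao. Accelerated Bregman operator splitting with backtracking. *Inverse Probl. Imaging* 11, 2017.

[6] H. Li and Z. Lin. Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis. arXiv:1608.06366.

[7] Y. Wu, Y. Zhang, L. Liu and Y. Ouyang. A note on the gradient-evaluation sequence in accelerated gradient methods. arXiv:2603.06937.

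[8] L. Condat, A. Sadiev and P. Richtárik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245.

[9] S. G. Wiykiynyuy, K. A. Ekuri and V. Leplat. Prox-NAG-GS: a semi-implicit proximal method for composite optimization. arXiv:2605.26260.

[10] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

[11] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.

[12] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

[13] H. E. Rauch, F. Tung and C. T. Striebel. Maximum likelihood estimates of linear dynamic systems. *AIAA J.* 3, 1965.

[14] W. Su, S. Boyd and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.* 17, 2016.

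[15] A. B. Taylor, J. M. Hendrickx and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* 27, 2017.

[16] P. Latafat, A. Themelis, L. Stella and P. Patrinos. Adaptive proximal algorithms for convex optimization under local Lipschitz continuity of the gradient. arXiv:2301.04431.

[17] T. Li and G. Lan. A simple uniformly optimal method without line search for convex optimization. arXiv:2310.10082.

[18] G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.
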